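# The price of deploying every query: minimax rates for nonconvex zeroth-order optimization with decision-dependent distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a decision-dependent distribution, a decision can be evaluated only by deploying it. We determine how many samples are needed to make the deployed decisions themselves $\epsilon$-stationary on average. The objective is Lipschitz with Lipschitz gradient and Hessian, and function values are sampled independently with bounded variance. For fixed problem constants, small $\epsilon$ and dimension $d\gtrsim\epsilon^{-3/2}\log(1/\epsilon)$, the minimax complexity is $\Theta(\min\{d^2\epsilon^{-5},d^{15/7}\epsilon^{-32/7}\})$ for the mean gradient norm and $\Theta(\min\{d^2\epsilon^{-11/2},d^{16/7}\epsilon^{-67/14}\})$ for the root mean square. The transition occurs where it stops paying to learn the Hessian. The upper bounds come from a gradient-transport method that probes along directions of low curvature. The lower bounds hold for all adaptive randomized algorithms. In the same regime, they also show that the known rate $\mathcal O(d^2\epsilon^{-9/2})$ for returning one stationary point is optimal.

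**Keywords** Decision-dependent distributions, zeroth-order optimization, gradient transport, minimax lower bounds, local regret

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}\quad F(x):=\mathbb E_{\xi\sim\mathcal D(x)}[f(x,\xi)],\tag{1.1}$$

where $F$ is smooth and possibly nonconvex. An algorithm deploys a decision $z$, such as a price vector or a classifier, and observes $f(z,\xi)$ for a fresh draw $\xi\sim\mathcal D(z)$. It has no other access to the problem.

Second-order smoothness is known to help. Hikima and Takeda [12] find an $\epsilon$-stationary point with $\mathcal O(d^2\epsilon^{-6})$ samples when the gradient is Lipschitz, and with $\mathcal O(d^2\epsilon^{-5})$ when the Hessian is also Lipschitz. Liu et al. [15] reduced the second bound to $\mathcal O(d^2\epsilon^{-9/2})$ and asked for lower bounds. Lian, Shi and Wang [14] reached the same rate with momentum and implicit gradient transport (IGT) [2, 5]. For a different oracle, with reusable Lipschitz sample functions, Zhang et al. [20] and Xia and Yuan [18] proved lower bounds that are joint in dimension and accuracy.

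These results concern the point that is returned. The IGT method of [14] deploys other points: it extrapolates its iterates and then perturbs them by Gaussian vectors of length about $\sqrt\epsilon$. Where the curvature is of order one, the deployed decisions have gradients of order $\sqrt\epsilon$. We ask how much of the gain from second-order smoothness survives when these decisions are counted.

Our criterion is a stochastic version of the local regret of Hazan, Singh and Zhang [11]. Jagadeesan et al. [13] charge deployments by their excess risk. Shamir [16] separated regret from optimization error for strongly convex quadratics, and Drori and Shamir [7] bounded the gradients at the iterates of SGD from below.

Two costs compete. The first is the cost of probing: informative perturbations must be long, and long perturbations in curved directions create large gradients. The second is the cost of locating the flat directions, which change as the iterate moves. We show that their balance determines the minimax rate. Table 1 lists the results.

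| Reference | Criterion | Sample complexity |
|---|---|---|
| Hikima and Takeda [12] | returned point | $\mathcal O(d^2\epsilon^{-5})$ |
| Liu et al. [15], Lian et al. [14] | returned point | $\mathcal O(d^2\epsilon^{-9/2})$ |
| This paper | returned point | $\Omega(d^2\epsilon^{-9/2})$ |
| This paper | deployments, mean | $\Theta(\min\{d^2\epsilon^{-5},\ d^{15/7}\epsilon^{-32/7}\})$ |
| This paper | deployments, root mean square | $\Theta(\min\{d^2\epsilon^{-11/2},\ d^{16/7}\epsilon^{-67/14}\})$ |

Table 1: Independent sampling under second-order smoothness. The last three rows assume small $\epsilon$ and $d\gtrsim\epsilon^{-3/2}\log(1/\epsilon)$.

### 1.1 Contributions

The following results hold in the regime of Table 1.

- *Curvature-shaped probing.* We run gradient transport inside an ellipsoid built from an occasional Hessian estimate. The method uses $\mathcal O(d^2\epsilon^{-9/2})$ samples, and its cumulative deployment cost has the optimal order (Theorem 3.1).
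- *A matching lower bound.* We place a chain of estimation problems in a narrow valley of unknown, changing orientation. An algorithm must either learn the orientation or keep deploying points on the walls (Theorem 4.1).
- *Exact rates.* For every moment $q\in[1,2]$ of the gradient norm, the bounds agree up to constants, with a transition at $d\asymp\epsilon^{-(7-q)/2}$ (Corollary 4.2).

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Each occurrence of $Y(z)$ denotes a fresh observation at $z$. Fix positive numbers $\sigma,G,L,H,\Delta$. Constants $c,C$, and those hidden in asymptotic notation, depend only on these five numbers. An *instance* is a problem (1.1) satisfying two assumptions.

**Assumption 2.1** (Noise). *For all $z$, $\mathbb E(Y(z)-F(z))^2\le\sigma^2$.*

**Assumption 2.2** (Regularity). *The maps $F,\nabla F,\nabla^2F$ are Lipschitz with constants $G,L,H$, and $F(0)-\inf F\le\Delta$.*

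### 2.1 Deployment cost

An algorithm chooses $z_1,\dots,z_N\in\mathbb R^d$ as measurable functions of its random coins and its earlier observations. For $q\in[1,2]$, set

$$\mathrm{Cost}_q:=\mathbb E\sum_{t=1}^N\|\nabla F(z_t)\|^q .$$

Let $N_q(d,\epsilon)$ be the least $N\ge1$ for which some algorithm has $\mathrm{Cost}_q\le N\epsilon^q$ on every instance. Define

$$\theta:=\min\{1,(d\epsilon^{(7-q)/2})^{1/7}\},\qquad \mathcal R_q(d,\epsilon):=d^2\epsilon^{-(9-q)/2}\theta^q.\tag{2.1}$$

The number $\theta$ is the accuracy to which the Hessian is worth learning. It satisfies

$$d^3\epsilon^{-1}\theta^{q-7}\ge\mathcal R_q(d,\epsilon),\quad\text{with equality if }\theta<1.\tag{2.2}$$

## 3 A zeroth-order method with curvature-shaped probes

In this section $\epsilon\le1$, $d\ge\epsilon^{-5/4}$ and $\mu:=\sqrt\epsilon$. Then (2.1) gives $\theta^2\ge\mu$.

### 3.1 Gradient and Hessian estimators

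For a symmetric matrix $0\prec B\preceq I$, a radius $r\le1$ and a uniform unit vector $u$, define

$$G_{r,B}(x):=\frac d{2r}\big(Y(x+rBu)-Y(x-rBu)\big)u .$$

This is the spherical estimator [8] in the coordinates given by $B$. Ellipsoidal probes are familiar in convex problems [10, 19].

**Lemma 3.1.** *We have $\|\mathbb EG_{r,B}(x)-B\nabla F(x)\|\le Hr^2/2$ and $\mathbb E\|G_{r,B}(x)\|^2\le Cd^2/r^2$.*

*Proof.* By the divergence theorem, the mean is $B\,\mathbb E\nabla F(x+rBb)$ with $b$ uniform in the unit ball. Taylor's formula and $\mathbb Eb=0$ give the first bound. The difference of the two observations has second moment at most $4G^2r^2+2\sigma^2$, which gives the second. □

**Lemma 3.2.** *Using $4\lceil d^3\theta^{-6}\rceil$ deployments within distance $2\theta$ of $x$, one can compute a symmetric matrix $\widehat H$ with $\mathbb E\|\widehat H-\nabla^2F(x)\|^2\le C\theta^2$.*

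The proof is in Appendix A.

### 3.2 The algorithm and its convergence

Put $K=\lceil\mu^{-3}\rceil$, $n=\lceil d^2\mu^{-6}\rceil$ and $\ell=\lceil\theta/\mu\rceil$. Let $\bar G_{r,B}$ be the average of $n$ independent copies of $G_{r,B}$. Lemma 3.1 gives

$$\mathbb E\|\bar G_{\mu^{3/2},I}(x)-\nabla F(x)\|^2\le C\mu^3,\qquad \mathbb E\|\bar G_{\mu,B}(x)-B\nabla F(x)\|^2\le C\mu^4.\tag{3.1}$$

Each iteration takes one ordinary gradient step, which keeps the gradients at the centers small on average. It then runs a restarted variant of normalized IGT [5, 14]. Hessian estimates are reused over many iterations, as in [6].

> **Algorithm 3.1** Gradient transport with curvature-shaped probes
>
> Set $x_1=0$. For $k=1,\dots,K$:
>
> 1. Compute $g_k=\bar G_{\mu^{3/2},I}(x_k)$ and set $x_k'=x_k-g_k/L$.
> 2. If $\theta=1$, set $\widehat H_k=0$. Otherwise, compute $\widehat H_k$ at $x_k'$ by Lemma 3.2 when $\ell$ divides $k-1$, and keep $\widehat H_k=\widehat H_{k-1}$ when it does not. Set $B_k=\theta(\theta^2I+\widehat H_k^2)^{-1/2}$.
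> 3. Set $x_{k,0}=x_k'$ and $m_0=\bar G_{\mu,B_k}(x_k')$. For $t=0,\dots,n-1$, let $e_t=-m_t/\|m_t\|$, with $0/0=0$, and update
> $$x_{k,t+1}=x_{k,t}+\tfrac\mu nB_ke_t,\qquad m_{t+1}=m_t+\tfrac1n\big(G_{\mu,B_k}(x_k'+\mu B_ke_t)-m_0\big).$$
> Set $x_{k+1}=x_{k,n}$.
>
> **Output:** Draw $k\in\{1,\dots,K\}$ and $t\in\{0,\dots,n-1\}$ uniformly. Compute $g=\bar G_{\mu,I}(x_{k,t})$ and return $\hat x=x_{k,t}-\theta^{-2}\widehat H_kB_k^2g$.

Note that $\|B_k\|\le1$ and $\|\widehat H_kB_k\|\le\theta$.

**Lemma 3.3** (Tracking error). *In Step 3, $\mathbb E\|m_t-B_k\nabla F(x_{k,t})\|\le C\mu^2$ for $0\le t\le n$.*

*Proof.* Condition on the history before Step 3, and let $\tilde g(y)=B_k\nabla F(x_k'+B_ky)$. On the ball $\|y\|\le\mu$, this map is within $H\mu^2/2$ of an affine map. We have $x_{k,t}=x_k'+B_ky_t$ with

$$y_t=\frac1n\sum_{i<t}\mu e_i,\qquad m_t=\Big(1-\frac tn\Big)m_0+\frac1n\sum_{i<t}G_{\mu,B_k}(x_k'+\mu B_ke_i).$$

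Hence $(1-t/n)\tilde g(0)+n^{-1}\sum_{i<t}\tilde g(\mu e_i)$ is within $H\mu^2$ of $\tilde g(y_t)$. The difference between $m_t$ and this combination has three parts. The error of $m_0$ is controlled by (3.1). The biases contribute at most $H\mu^2/2$. The rest is a sum of martingale differences with second moment at most $Cd^2/(n\mu^2)\le C\mu^4$. □

**Lemma 3.4** (Descent estimate). *Let $\mathcal E_k=\|\widehat H_k-\nabla^2F(x_k')\|$. Then*

$$\sum_{k=1}^K\mathbb E\Big[\|\nabla F(x_k)\|^2+\|\nabla F(x_k')\|^2+\|g_k\|^2+\frac\mu n\sum_{t<n}\|B_k\nabla F(x_{k,t})\|\Big]\le C,\tag{3.2}$$

$$\frac1K\sum_{k=1}^K\mathbb E\,\mathcal E_k^2\le C\theta^2.\tag{3.3}$$

*Proof.* Smoothness gives

$$F(x_k')\le F(x_k)-\tfrac1{2L}\|\nabla F(x_k)\|^2+\tfrac1{2L}\|g_k-\nabla F(x_k)\|^2.$$

Since $\langle v,e_t\rangle\le-\|v\|+2\|m_t-v\|$ for every $v$, it also gives

$$F(x_{k,t+1})\le F(x_{k,t})-\tfrac\mu n\|B_k\nabla F(x_{k,t})\|+\tfrac{2\mu}n\|m_t-B_k\nabla F(x_{k,t})\|+\tfrac{L\mu^2}{2n^2}.$$

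By (3.1) and Lemma 3.3, the expected error terms total at most $CK\mu^3\le C$. Telescoping bounds the first and last terms in (3.2). The other two follow from (3.1) and $\|\nabla F(x_k')\|\le\|\nabla F(x_k)\|+\|g_k\|$.

If $\theta=1$, then $\mathcal E_k\le L$ and (3.3) holds. Otherwise let $k_0\le k$ be the last iteration at which the Hessian was estimated. Then

$$\|x_k'-x_{k_0}'\|\le\ell\mu+L^{-1}\sum_{k_0<j\le k}\|g_j\|.$$

By Cauchy–Schwarz and (3.2), the expected squares of these distances sum to at most $C(K\theta^2+\ell^2)\le CK\theta^2$. Lemma 3.2 and the Lipschitz continuity of $\nabla^2F$ give (3.3). □

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $q\in[1,2]$, $\epsilon\le1$ and $d\ge\epsilon^{-5/4}$. Algorithm 3.1 makes $\mathcal O(d^2\epsilon^{-9/2})$ deployments and satisfies*

$$\mathrm{Cost}_q\le C\,\mathcal R_q(d,\epsilon),\qquad \mathbb P\big(\|\nabla F(\hat x)\|\le C\epsilon\big)\ge3/4 .$$

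*Proof.* A point deployed in Step 1 has gradient norm at most $\|\nabla F(x_k)\|+L\mu^{3/2}$. A point deployed in Step 3 has the form $z=x_k'+B_ky$ with $\|y\|\le2\mu$, so

$$\|\nabla F(z)\|\le\|\nabla F(x_k')\|+2\mu(\theta+\mathcal E_k)+2H\mu^2.$$

By Lemma 3.4, the mean squared gradient over these $6Kn$ deployments is at most $C(\mu^3+\theta^2\mu^2)\le C\theta^2\mu^2$. By Jensen's inequality, their cost is at most $CKn(\theta\mu)^q\le C\mathcal R_q$.

If $\theta<1$, Step 2 computes $\lceil K/\ell\rceil\asymp(\theta\epsilon)^{-1}$ Hessian estimates. They use $\mathcal O(d^3\epsilon^{-1}\theta^{-7})=\mathcal O(d^2\epsilon^{-(9-q)/2})$ deployments. By (3.2), the mean squared gradient over these is at most $C(\theta\epsilon+\theta^2)\le C\theta^2$. Their cost is at most $C\mathcal R_q$ by (2.2). The output step costs at most $2nG^q\le Cd^2\epsilon^{-3}\le C\mathcal R_q$.

It remains to examine $\hat x$. Write $\bar x=x_{k,t}$ and drop the index $k$. By (3.1)–(3.3) and Markov's inequality, with probability at least $3/4$,

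$$\|g-\nabla F(\bar x)\|\le C\epsilon,\qquad\|Bg\|\le C\epsilon,\qquad\|\widehat H-\nabla^2F(\bar x)\|\le C\theta .$$

The step $s=\hat x-\bar x$ satisfies $\|s\|\le\|Bg\|/\theta$ and $g+\widehat Hs=B^2g$. On the event above,

$$\|\nabla F(\hat x)\|\le\|g-\nabla F(\bar x)\|+\|B^2g\|+C\theta\|s\|+\tfrac H2\|s\|^2\le C\epsilon.\qquad\square$$

**Corollary 3.2.** *Under the same conditions, there is an algorithm whose first $N$ deployments satisfy $\mathrm{Cost}_q\le C\mathcal R_q(d,\epsilon)+CN\epsilon^q$ for every $N$.*

*Proof.* Run Algorithm 3.1, and accept $\hat x$ if a fresh estimate satisfies $\|\bar G_{\mu,I}(\hat x)\|\le C_*\epsilon$. Repeat independently until a point is accepted, and deploy that point from then on.

For large $C_*$, each trial is accepted with probability at least $1/2$. The test costs at most $2nG^q$, so the trials have total expected cost at most $C\mathcal R_q$. By (3.1),

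$$\mathbb E\big[\|\nabla F(\hat x)\|^2\mid\text{accepted}\big]\le2C_*^2\epsilon^2+4\,\mathbb E\|\bar G_{\mu,I}(\hat x)-\nabla F(\hat x)\|^2\le C\epsilon^2 .$$

The remaining deployments therefore cost at most $CN\epsilon^q$. □

## 4 Lower bounds for adaptive algorithms

From now on we assume

$$\epsilon\le\epsilon_0,\qquad d\ge C_0\,\epsilon^{-3/2}\log(1/\epsilon),\tag{4.1}$$

where $C_0$ is a sufficiently large constant and $\epsilon_0$ is a sufficiently small one. Put $m=\lfloor(d-1)/3\rfloor$. We write $z=(h,x,w,s)\in\mathbb R\times(\mathbb R^m)^3$ and ignore any remaining coordinates.

The block $x$ records progress through $T$ stages. Each stage requires estimating a new direction in the block $w$. The scalar $h$ must advance with the stages, and it selects the orientation of a valley that couples $w$ to $s$.

The flat gates and the bounded map on $x$ follow Carmon et al. [4]. Separate blocks for progress and for estimation appear in Xia and Yuan [18]. The coordinate $h$ and the valley are what turn a sample bound into a cost bound.

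### 4.1 A chain of estimation problems

Let $\psi(w)=\sqrt{1+\|w\|^2}$ and $\phi=\nabla\psi$. The derivatives of $\psi$ of orders one to four are bounded by numerical constants. Moreover,

$$\|\phi\|<1,\qquad D\phi=\omega(I-\phi\phi^\top),\qquad\omega:=\sqrt{1-\|\phi\|^2}.$$

Fix a smooth nondecreasing function $\Gamma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that is $1$ on $[-1,0]$ and vanishes outside $[-4/3,1/3]$. Set

$$b(t)=\Gamma(t+1)-\Gamma(t),\qquad\Psi(t)=\Gamma\big(\tfrac{t-1}5\big),\qquad\Phi(t)=M_0\,\Gamma\big(\tfrac{t+2}5\big),$$

with $M_0$ so large that $\Phi'\ge10$ on $[-1,2]$. The function $b$ is supported on $[-1,1]$, and its integer translates sum to one.

Call $v_1,\dots,v_T\in\mathbb R^m$ *admissible* if $1/2\le\|v_j\|^2\le2$ for all $j$. For $y\in\mathbb R^T$ and $1\le j\le T$, define

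$$o_j=\Gamma(y_j-4),\qquad g_j=\beta(h-j)\,o_{j-1}\,\Gamma(3-y_j),\qquad\chi_j=\Gamma\big(16\langle v_j,\phi(w)\rangle-1\big).$$

We use the conventions $o_j=1$ for $j\le0$ and $o_j=0$ for $j>T$. Let

$$\begin{aligned}Q(h,y,w)={}&M_1\int_0^h\sum_{j\in\mathbb Z}(1-2o_j)\,b(\tau-j)\,d\tau\\&-\sum_{j=1}^T\Big[M_2\Psi(y_j)+(o_{j+1}+g_j\chi_j)\Phi(y_j)+g_j\langle v_j,\phi(w)\rangle\Big].\end{aligned}$$

Take $M_1=1+(2+M_0)\sup|\beta'|$. For admissible vectors, the terms of $\partial_{y_j}Q$ other than $-M_2\Psi'(y_j)$ are bounded by a numerical constant. We can therefore choose numerical constants $M_2$ and then $M_3$ such that

$$\partial_{y_j}Q\le-24\ \text{ whenever }y_j\in[2,5],\qquad1+\|\nabla_yQ\|\le M_3\sqrt T.\tag{4.2}$$

Let $U=(u_1,\dots,u_T)$ have orthonormal columns in $\mathbb R^m$, and let $R=4M_3\sqrt T$. Define

$$V(h,x,w)=Q(h,y,w)+R^2\psi(x/R)+\psi(w),\qquad p=R\phi(x/R),\quad y=U^\top p.$$

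**Lemma 4.1.** *For admissible vectors, the following hold.*

*(a) $\|\nabla V\|\le C\sqrt T$, $\|D^2V\|\le C$, $\|D^3V\|\le C$ and $V(0)-\inf V\le CT$.*

*(b) If $\|\nabla V\|<1/4$ at a point, then $y_T>5$ there.*

*Proof.* (a) Up to a function of $h$ with bounded derivatives, $Q$ is a sum of $T$ terms that are uniformly bounded together with their first three derivatives. The $j$th term involves only $h,w,y_{j-1},y_j,y_{j+1}$. Near any point, only a bounded number of terms vary with $(h,w)$. Thus $\|\nabla Q\|\le C\sqrt T$. For $i=2,3$ and a direction $e$ with $y$-components $e_j$,

$$|D^iQ[e,\dots,e]|\le C\|e\|^i+C\sum_j\|(e_{j-1},e_j,e_{j+1})\|^i\le C\|e\|^i.$$

The $i$th derivative of $x\mapsto y$ is $\mathcal O(R^{1-i})$, so the chain rule gives the derivative bounds. The integral in $Q$ vanishes at $h=0$ and is always at least $-(T+1)$. Since $\psi$ is minimal at zero, the bound on the gap follows.

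(b) We have $\nabla_xV=p+D\phi(x/R)U\nabla_yQ$. By (4.2), both $\|p\|$ and $\|\nabla_yQ\|$ are at most $R/4$. Consequently

$$\langle u_j,\nabla_xV\rangle=\lambda y_j+\omega\,\partial_{y_j}Q,\tag{4.3}$$

where $\omega=\sqrt{1-\|p\|^2/R^2}\in[1/2,1]$ and $\lambda=1-\omega\langle y,\nabla_yQ\rangle/R^2\in[1/2,2]$.

If $y_j\in[2,5]$, then (4.3) is at most $-2$, which is impossible. So each index is either *off*, meaning $y_j<2$, or *on*, meaning $y_j>5$.

For an off index, $\partial_{y_j}Q\le-(o_{j+1}+g_j\chi_j)\Phi'(y_j)$. If the coefficient in parentheses were at least one, then (4.3) would be at most $-1$ for $y_j\in[-1,2)$ and at most $-1/2$ for $y_j<-1$. Hence

$$o_{j+1}+g_j\chi_j<1\quad\text{for every off index }j.\tag{4.4}$$

Suppose that some index is off, and let $k$ be the first. By (4.4), all later indices are off. Thus $g_k=\beta(h-k)$ and every other $g_j$ vanishes. The integrand in $Q$ equals $-1$ for $\tau\le k-1$ and $1$ for $\tau\ge k$. By the choice of $M_1$, we would have $|\partial_hV|\ge1$ unless $h\in[k-1,k]$. Therefore $g_k=1$, and (4.4) gives $\langle v_k,\phi(w)\rangle<1/8$.

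Now evaluate $\phi$ and $\omega$ at $w$. Since $\Gamma'\ge0$ and $\Phi\ge0$, we have $\nabla_wV=\phi-\eta\,D\phi\,v_k$ for some $\eta\ge1$. Put $\nu=\eta\omega^3$. From $D\phi\,\phi=\omega^3\phi$ and $D\phi\succeq\omega^3I$ we get

$$\|\nabla_wV\|^2\ge\|\phi\|^2-\frac\nu4+\frac{\nu^2}2\ge\|\phi\|^2+\frac{(1-\|\phi\|^2)^3}4-\frac1{16}\ge\frac3{16}.$$

This contradicts $\|\nabla V\|<1/4$. So every index is on. □

### 4.2 A valley of unknown orientation

Take $\theta$ from (2.1). We now set

$$\mu=\sqrt{\epsilon/c_1},\qquad T=\lceil\mu^{-3}\rceil,\qquad\ell=\theta/\mu,\qquad J=\lfloor T/(2\ell)\rfloor,$$

where $c_1$ is a constant fixed below. By (4.1), $10\le\ell\le T/4$ and $T\le m/2$.

Let $\kappa(s)=\Gamma(2-\|s\|^2/M_4^2)$, with $M_4\ge3$ so large that $\|\nabla\kappa\|\le1/2$. For rotations $A_1,\dots,A_J\in SO(m)$, define

$$r(z)=s-\theta^2\kappa(s/\theta)\sum_{i=1}^J\beta(h/\theta-2i)\,A_i\,\phi(w/\theta),$$

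$$F(z)=c_0\Big[\mu^3V(h/\mu,x/\mu,w/\mu)+\psi(r(z))\Big].\tag{4.5}$$

At most one summand in $r$ is nonzero at any point. The oracle is $\mathcal D(z)=\mathcal N(F(z),\sigma^2)$ with $f(z,\xi)=\xi$.

From here on, $y,p,g_j,\chi_j$ are evaluated at the rescaled arguments in (4.5). We write

$$a(z)=\phi(w/\mu),\qquad\gamma(z)=\|\phi(r(z))\|,\qquad\mathcal I_i=[(2i-1)\theta,\,2i\theta].$$

**Lemma 4.2.** *There are constants $c_0,c_1>0$ for which the following hold.*

*(a) $\gamma(z)\le2\|\nabla F(z)\|/c_0$. Also, $\gamma(z)\le C\theta$ on the support of $\kappa(s/\theta)$.*

*(b) For admissible vectors, $F$ satisfies Assumption 2.2, and $\|\nabla F(z)\|\le\epsilon$ implies $y_T>5$.*

*(c) There is a map $z\mapsto e(z)$ into the unit ball, not depending on $U$, the $v_j$ or the $A_i$, such that*

$$\gamma(z)\ge\tfrac13\theta\mu\,\|e(z)-A_ia(z)\|\quad\text{whenever }h\in\mathcal I_i.$$

*Proof.* (a) We have $\nabla_sF=c_0(\partial_sr)^\top\phi(r)$ and $\|\partial_sr-I\|\le1/2$. On the stated support, $\gamma\le\|r\|\le\|s\|+\theta^2\le C\theta$.

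(b) The $i$th derivative of $r-s$ is $\mathcal O(\theta^{2-i})$ for $i\le3$, and it vanishes off that support. The only factor in the first three derivatives of $\psi\circ r$ that is not uniformly bounded is $D^3r=\mathcal O(1/\theta)$. It is multiplied by $\phi(r)=\mathcal O(\theta)$. Hence these derivatives are bounded. Together with Lemma 4.1(a) and $r(0)=0$, this gives Assumption 2.2 for small $c_0$.

Next, $\|\nabla(\psi\circ r)\|\le C\gamma$. By (a), $\|\nabla F\|\le c_1\mu^2$ implies $\|\nabla V\|\le Cc_1/c_0$. For small $c_1$, Lemma 4.1(b) applies.

(c) We have $\theta^2\phi(w/\theta)=\rho\,a$, where $\rho=\theta\mu\,\psi(w/\mu)/\psi(w/\theta)\ge\theta\mu$. Let $e$ be the projection of $s/\rho$ onto the unit ball.

If $\|s\|\le3\theta$, then $\|r\|=\rho\|s/\rho-A_ia\|\ge\theta\mu\|e-A_ia\|$. Otherwise $\|r\|\ge2\theta$, and the same lower bound holds because $\|e-A_ia\|\le2$. Finally, $\gamma\ge\min\{\|r\|,2\}/3$. □

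### 4.3 Information needed to finish the chain

Draw $U$ uniformly, $v_j\sim\mathcal N(0,I/m)$, and $A_i$ from Haar measure, all independently. The vectors fail to be admissible with probability at most $2Te^{-cm}$.

Fix an algorithm that makes $N\le d^6$ deployments. Assume that on every instance it returns a point $z_{N+1}$ with $\|\nabla F(z_{N+1})\|\le\epsilon$ with probability at least $1/2$. Write $a_t=a(z_t)$ and

$$Z:=\mathbb E\sum_{t=1}^N\gamma(z_t)^q.$$

Let $F^{[k]}$ be obtained from $F$ by replacing $y_k,\dots,y_T$ and $\chi_k$ by zero. Inspection of $Q$ shows that

$$F^{[k]}(z)=F_0^{[k]}(z)-c_0\mu^3\,\tilde g_k(z)\langle v_k,a(z)\rangle,\qquad\tilde g_k=\beta(h/\mu-k)\,o_{k-1}.\tag{4.6}$$

Here $F_0^{[k]}$ and $\tilde g_k$ depend only on the rotations and on $(u_j,v_j)_{j<k}$. Moreover, $F(z)=F^{[k]}(z)$ provided that

$$y_j<1\ \text{ for all }j\ge k,\qquad\langle v_k,a(z)\rangle\le1/16.\tag{4.7}$$

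We define a *masked run* with the same coins and the same additive Gaussian noises as the real run. It starts in stage $1$. In stage $k$ it answers with $F^{[k]}$ in place of $F$, and it maintains

$$S_k=\alpha\sum_{t\text{ answered in stage }k}\tilde g_k(z_t)^2\,a_ta_t^\top,\qquad X_k=S_k(I+S_k)^{-1},\qquad\alpha=\frac{c_0^2\mu^6}{m\sigma^2}.$$

Stage $k$ ends as soon as $\operatorname{tr}X_k\ge\delta m$, where $\delta=2^{-12}$. The masked run stops when stage $T$ ends or the algorithm returns its point.

**Lemma 4.3.** *With probability at least $1/4$, the masked run completes all $T$ stages within $N$ deployments and agrees with the real run until then.*

*Proof.* Fix $t\le N+1$ and $k\le T$. Let $\mathcal A$ be the event that the masked run chooses $z_t$ in stage $k$. Condition on the coins, the rotations, $(u_j,v_j)_{j<k}$ and the earlier answers. These data determine $\mathcal A$ and, on $\mathcal A$, the point $z_t$.

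On $\mathcal A$, no answer has involved $u_k,\dots,u_T$. Each of these vectors is conditionally uniform on the unit sphere of a subspace of dimension at least $m/2$. Since $\|p\|\le R$, each event $y_j\ge1$ with $j\ge k$ has conditional probability at most $e^{-m/(4R^2)}$.

By (4.6), the answers in stage $k$ are adaptively chosen linear measurements of $v_k$ with Gaussian noise. Hence, on $\mathcal A$, the conditional law of $v_k$ is $\mathcal N(\bar v,(I-X_k)/m)$ for some $\bar v$, and $\operatorname{tr}X_k<\delta m$.

We bound $\bar v$ by the method of mixtures [1]. For fixed $\zeta$, conditioning in the identity $\mathbb E\exp(\sqrt m\langle\zeta,v_k\rangle-\|\zeta\|^2/2)=1$ gives

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\big(\sqrt m\langle\zeta,\bar v\rangle-\tfrac12\zeta^\top X_k\zeta\big)\Big]\le1.$$

Averaging over $\zeta\sim\mathcal N(0,I)$ yields

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\det(I+X_k)^{-1/2}\exp\big(\tfrac m2\bar v^\top(I+X_k)^{-1}\bar v\big)\Big]\le1.$$

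Since $0\preceq X_k\preceq I$, it follows that $\mathbb E[\mathbf 1_{\mathcal A}e^{m\|\bar v\|^2/4}]\le e^{\delta m/2}$. Thus $\mathbb P(\mathcal A,\ \|\bar v\|>1/32)\le e^{-m/8192}$. The Gaussian tail bound gives $\mathbb P(\mathcal A,\ \langle v_k-\bar v,a_t\rangle>1/32)\le e^{-m/2048}$.

By (4.1), $m/R^2$ exceeds any prescribed multiple of $\log d$. Take a union bound over $t,k,j$. With probability at least $7/8$, the vectors are admissible and every point of the masked run satisfies (4.7) for its stage.

On this event the two runs agree, by induction on $t$. If stage $T$ is unfinished, then the returned point has $y_T<1$, so the algorithm fails by Lemma 4.2(b). The algorithm succeeds with probability at least $\frac12\cdot\frac78$. The required probability is therefore at least $\frac7{16}-\frac18>\frac14$. □

We next bound what the real run learns about the valley. Let $\mathcal H$ consist of its coins and all its observations, and put $\bar A_i=\mathbb E[A_i\mid\mathcal H]$.

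**Lemma 4.4.** *We have $\sum_{i=1}^J\mathbb E\|\bar A_i\|_F^2\le C\theta^{6-q}Z/m^2$.*

*Proof.* We use the integration by parts behind the van Trees inequality [9]. Let $W$ range over the standard Frobenius-orthonormal basis of the skew-symmetric $m\times m$ matrices. Then $\sum_WW^2=-\frac{m-1}2I$. Let $\partial_{i,W}$ denote differentiation along $A_i\mapsto e^{\tau W}A_i$ at $\tau=0$.

The corresponding derivative of the log-likelihood of the observations is

$$\Lambda_{i,W}=\sigma^{-2}\sum_{t=1}^N(\xi_t-F(z_t))\,\partial_{i,W}F(z_t).$$

Given the hidden parameters, its terms are martingale differences. So $\mathbb E\Lambda_{i,W}^2=\sigma^{-2}\,\mathbb E\sum_t(\partial_{i,W}F(z_t))^2$. Furthermore,

$$\partial_{i,W}F=-c_0\theta^2\kappa(s/\theta)\,\beta(h/\theta-2i)\,\langle\phi(r),WA_i\phi(w/\theta)\rangle.$$

For fixed $i$, the matrices $WA_i$ are orthonormal. Bessel's inequality and Lemma 4.2(a) give

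$$\sum_{i,W}(\partial_{i,W}F)^2\le c_0^2\theta^4\kappa(s/\theta)^2\gamma^2\le C\theta^{6-q}\gamma^q.$$

Hence $\sum_{i,W}\mathbb E\Lambda_{i,W}^2\le C\theta^{6-q}Z$.

Fix $\mathcal H$ and all hidden parameters except $A_i$. Multiply $\langle\bar A_i,WA_i\rangle$ by the likelihood and apply $\partial_{i,W}$. The result has Haar integral zero. Integrating over the other variables gives

$$\mathbb E\langle\bar A_i,W^2A_i\rangle+\mathbb E\big[\langle\bar A_i,WA_i\rangle\Lambda_{i,W}\big]=0.$$

Sum over $W$ and use $\mathbb E\langle\bar A_i,A_i\rangle=\mathbb E\|\bar A_i\|_F^2$. By Cauchy–Schwarz and Bessel,

$$\tfrac{m-1}2\,\mathbb E\|\bar A_i\|_F^2\le\big(\mathbb E\|\bar A_i\|_F^2\big)^{1/2}\Big(\sum_W\mathbb E\Lambda_{i,W}^2\Big)^{1/2}.$$

Rearranging and summing over $i$ proves the lemma. □

### 4.4 Minimax complexity

**Theorem 4.1.** *Let $q\in[1,2]$ and assume (4.1). Suppose that an algorithm makes $N\le d^6$ deployments and, on every instance satisfying Assumptions 2.1 and 2.2, returns an $\epsilon$-stationary point with probability at least $1/2$. Then $N\ge c\,d^2\epsilon^{-9/2}$, and on some instance*

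$$\mathrm{Cost}_q\ge c\,\mathcal R_q(d,\epsilon).$$

*Proof.* On the event of Lemma 4.3,

$$\delta mT\le\sum_k\operatorname{tr}X_k\le\sum_k\operatorname{tr}S_k\le\alpha N.$$

This gives $N\ge cm^2\mu^{-9}$, which is the first claim.

Say that stage $k$ *belongs to* $i$ if $[(k-2)\mu,(k+1)\mu]\subset\mathcal I_i$. For such a stage, $\tilde g_k(z)\ne0$ implies $h\in\mathcal I_i$. Between $\ell/2$ and $\ell$ stages belong to each $i\le J$. Hence at least $T/8$ stages belong to some $i$.

Put $P_i=\bar A_i^\top\bar A_i$, so that $0\preceq P_i\preceq I$. Since $X_k\preceq I$ and $X_k\preceq S_k$, every completed stage satisfies

$$\delta m\le\operatorname{tr}(P_iX_k)+\operatorname{tr}((I-P_i)X_k)\le\|\bar A_i\|_F^2+\operatorname{tr}((I-P_i)S_k).$$

Sum over $i$ and over the stages belonging to $i$. On the event of Lemma 4.3,

$$\frac{\delta mT}8\le\ell\sum_i\|\bar A_i\|_F^2+\alpha\sum_i\ \sum_{t\le N:\,h_t\in\mathcal I_i}a_t^\top(I-P_i)a_t.\tag{4.8}$$

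The right-hand side is nonnegative and involves only the real run.

Each $z_t$ is determined by $\mathcal H$, and $\|A_ia_t\|=\|a_t\|$. The conditional mean minimizes squared error. Hence, when $h_t\in\mathcal I_i$,

$$\begin{aligned}a_t^\top(I-P_i)a_t&=\mathbb E\big[\|A_ia_t-\bar A_ia_t\|^2\mid\mathcal H\big]\\&\le\mathbb E\big[\|A_ia_t-e(z_t)\|^2\mid\mathcal H\big]\le C(\theta\mu)^{-q}\,\mathbb E[\gamma(z_t)^q\mid\mathcal H].\end{aligned}$$

The last step uses Lemma 4.2(c) and $\|A_ia_t-e(z_t)\|\le2$.

Take expectations in (4.8) and apply Lemmas 4.3 and 4.4:

$$\frac{\delta mT}{32}\le C\Big(\frac{\theta^{7-q}}{\mu m^2}+\frac{\mu^{6-q}}{m\theta^q}\Big)Z.$$

Since $T\ge\mu^{-3}$, $m\asymp d$ and $\mu^2\asymp\epsilon$, relation (2.2) gives

$$Z\ge c\min\big\{d^3\epsilon^{-1}\theta^{q-7},\ d^2\epsilon^{-(9-q)/2}\theta^q\big\}=c\,\mathcal R_q(d,\epsilon).$$

As $\gamma\le1$, inadmissible draws contribute at most $2NTe^{-cm}\le1$ to $Z$. This is negligible compared with $\mathcal R_q$. By Lemma 4.2(a), some admissible draw has $\mathrm{Cost}_q\ge c\mathcal R_q$. □

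**Corollary 4.2.** *For the class given by Assumptions 2.1 and 2.2, for $q\in[1,2]$, and under (4.1),*

$$N_q(d,\epsilon)=\Theta\Big(d^2\epsilon^{-(9+q)/2}\,\min\{1,\ d\epsilon^{(7-q)/2}\}^{q/7}\Big).$$

*Proof.* The stated order is $\epsilon^{-q}\mathcal R_q(d,\epsilon)$. It changes by at most a constant factor when $\epsilon$ does. For the upper bound, apply Corollary 3.2 with a small constant multiple of $\epsilon$.

For the lower bound, suppose $\mathrm{Cost}_q\le N\epsilon^q$ on every instance. Under (4.1), $\epsilon^{-q}\mathcal R_q\le d^2\epsilon^{-11/2}\le d^6$, so we may assume $N\le d^6$. By Markov's inequality, a uniformly chosen deployment is $2\epsilon$-stationary with probability at least $1/2$. Theorem 4.1, with $\epsilon_0$ halved, gives $N\epsilon^q\ge c\mathcal R_q(d,2\epsilon)$. □

**Remark 4.1.** Let $\epsilon$ be small and $d\ge\epsilon^{-5/2}$. Theorem 4.1 with $q=2$ shows that every method finding an $\epsilon$-stationary point with $\mathcal O(d^2\epsilon^{-9/2})$ samples has, on some instance, root-mean-square deployed gradient $\Omega(\sqrt\epsilon)$. At that sample complexity, no change of algorithm removes the gradients of order $\sqrt\epsilon$ produced by the probes in [14]. For $d\ll\epsilon^{-5/2}$ within (4.1), Algorithm 3.1 achieves $\mathcal O(\theta\sqrt\epsilon)$, and this order is optimal.

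## 5 Conclusions

For independent sampling under second-order smoothness, with small $\epsilon$ and $d\gtrsim\epsilon^{-3/2}\log(1/\epsilon)$, the rate $d^2\epsilon^{-9/2}$ of [14, 15] is optimal for returning a stationary point. Requiring the deployments to be stationary in $q$th mean, $1\le q\le2$, multiplies this rate by a factor of exact order $(\theta/\sqrt\epsilon)^q$. Learning curvature reduces the order of this factor precisely when $d\ll\epsilon^{-(7-q)/2}$. We have not determined the rates for smaller dimensions or for $q>2$, and our lower bounds do not apply to the coupled oracle of [14].

## A Proof of Lemma 3.2

We clip a four-point estimator of the simultaneous-perturbation type [17]. Let $u,v$ be independent uniform unit vectors, and set

$$D=\frac14\sum_{i,j\in\{-1,1\}}ij\,Y(x+i\theta u+j\theta v).$$

Then $\mathbb E[D^2\mid u,v]\le L^2\theta^4+\sigma^2\le C$. By symmetry and two applications of the divergence theorem,

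$$\frac{d^2}{\theta^2}\mathbb E[Duv^\top]=\mathbb E\nabla^2F(x+\theta b+\theta b'),$$

where $b,b'$ are independent and uniform in the unit ball. This matrix is within $2H\theta$ of $\nabla^2F(x)$.

Let $\tilde D$ be $D$ clipped to $[-\tau,\tau]$, where $\tau=d\theta^{-3}$. From $n_H=\lceil d^3\theta^{-6}\rceil$ independent copies, form

$$M=\frac{d^2}{\theta^2n_H}\sum_{i=1}^{n_H}\tilde D_iu_iv_i^\top,\qquad\widehat H=\frac{M+M^\top}2.$$

Fix unit vectors $e,e'$. We have $|\mathbb E[D-\tilde D\mid u,v]|\le C/\tau$ and $\mathbb E|\langle e,u\rangle\langle e',v\rangle|\le1/d$. Clipping therefore changes the mean by at most $Cd/(\theta^2\tau)=C\theta$ in operator norm.

Put $X=d\tilde D\langle e,u\rangle\langle e',v\rangle$. The even moments of $\sqrt d\langle e,u\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E|X|^j\le C\tau^{j-2}2^jj!$ for all integers $j\ge2$.

We use Bernstein's inequality [3, Theorem 2.10] in the following form. If $\mathbb E|X|^j\le\frac{j!}2\nu\rho^{j-2}$ for all $j\ge2$, then a sum of $n$ independent copies is within $\sqrt{2n\nu s}+\rho s$ of its mean with probability at least $1-2e^{-s}$.

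Take $s=\lambda d$ with $\lambda\ge10$. With probability at least $1-2e^{-\lambda d}$,

$$|e^\top(M-\mathbb EM)e'|\le\frac{Cd}{\theta^2n_H}\big(\sqrt{n_H\lambda d}+\tau\lambda d\big)\le C\lambda\theta.$$

The unit sphere has a $1/4$-net with at most $9^d$ points. The operator norm is at most twice the maximum of the bilinear form over pairs from this net. Thus

$$\mathbb P(\|M-\mathbb EM\|>C\lambda\theta)\le2\cdot81^de^{-\lambda d}\le2e^{-\lambda/2}.$$

Integrating this tail and adding the two bias bounds gives $\mathbb E\|M-\nabla^2F(x)\|^2\le C\theta^2$. Symmetrization does not increase the error. □
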